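\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Succ}{\operatorname{succ}}
\newcommand{\eps}{\epsilon}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Exponential Expansion\\ for Self-Play Theorem Proving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-play theorem proving, a prover is trained repeatedly on statements proposed by a conjecturer. Chen and Li \cite{CL26} model the conjecturer as a reversible random walk on a graph of theorems. They show that, under a strong isoperimetric inequality and with small training error, the number of provable theorems grows exponentially. Their proof rests on Cheeger's inequality for infinite graphs. We give a self-contained proof by induction on a single inequality for finite sets. The inductive step cuts one function at one fixed height and applies the isoperimetric hypothesis to two sets. It needs no co-area formula, Dirichlet form or operator theory. We recover the theorem with the same hypotheses, prefactor and failure probability, and a slightly larger growth rate.
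\end{abstract}

\section{Introduction}\label{sec:intro}

Language models for formal theorem proving can be trained on problems of their own making. In systems such as STP \cite{DM25} and Minimo \cite{PBHG24}, a conjecturer proposes statements, and those that the prover solves become its new training data.

Chen and Li \cite{CL26} give a framework in which this loop provably makes progress. Their main result \cite[Theorem~4.2]{CL26} bounds from below the size of the prover's \emph{knowledge set}, the set of theorems that it proves reliably. Both the hypothesis and the conclusion of that theorem concern sets of vertices. The existing proof translates the hypothesis into a bound on an operator norm, and translates back at the end. We show that it is simpler to work with sets throughout.

\subsection{Technical Overview}

\paragraph{The Growth Theorem.} In each round the prover is trained to error $\eps$ on a distribution $D_t$ of theorems. The next distribution comes from taking one step of a random walk $P$ and rejecting the theorems that are too hard. The walk is reversible with respect to a measure $\pi$.

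\begin{theorem}[Theorem~\ref{thm:main}, Informal]
If the walk has isoperimetric constant $\kappa$ and no training step fails, then the knowledge set in round $t$ has size at least a constant times $\big((1-\eps)^2/(1-\kappa^{-2})\big)^t$.
\end{theorem}

\paragraph{An Invariant for Sets.} We maintain the inequality
\[
D_t(A)^2\le C_t\,\pi(A)\qquad\text{for every finite set }A.
\]
It holds at $t=0$ by Cauchy--Schwarz. Rejection multiplies $C_t$ by at most $(1-\eps)^{-2}$, and taking $A$ to be the knowledge set gives the conclusion. What remains is to show that a step of the walk multiplies $C_t$ by $1-\kappa^{-2}$.

\paragraph{One Cut.} Let $g(x)$ be the probability of stepping from $x$ into $A$. Cut $g$ at height $q=(1-1/\kappa)/2$, and let $B=\{g>q\}$. The $\pi$-mass of $g$ above the cut is the flow from $B$ to $A$, minus $q\pi(B)$. Isoperimetry for $A\cup B$ and $A\cap B$ bounds that flow by $q\pi(A)+q\pi(B)$. The unknown $\pi(B)$ cancels, so the mass above the cut is at most $q\pi(A)$. Applying the invariant to the two pieces of $g$ then gives exactly the factor $1-\kappa^{-2}$.

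\medskip
This paper contributes the following.
\begin{enumerate}
\item A one-step estimate for finite sets (Lemma~\ref{lem:step}) that takes the place of Cheeger's inequality. Its proof uses only finite sums and does not require the walk to be lazy.
\item A complete proof of the growth theorem from this estimate (Theorem~\ref{thm:main}), invoking no result of \cite{CL26} or of the random-walk literature.
\end{enumerate}

\section{Related Work}

\paragraph{Theoretical Analyses of Self-Play.} The model and the growth theorem are due to Chen and Li \cite{CL26}. We keep their treatment of the rejection step and of the failure probability. The Cauchy--Schwarz inequality that starts our induction is the one that ends their proof. Jiang \cite{Jia26} studies how much training error a curriculum can tolerate and proves a converse to the growth theorem. For the growth theorem itself, that work relies on the argument of \cite{CL26}, including its Cheeger step.

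\paragraph{Spectral Proofs.} Discrete Cheeger inequalities for infinite graphs go back to Dodziuk \cite{Dod84} and Mohar \cite{Moh88}. Chen and Li follow Woess \cite[Theorem~10.3]{Woe00}. They import a Sobolev inequality, which is proved by the co-area formula, and derive from it a Dirichlet inequality by Cauchy--Schwarz over the edges. They identify the Dirichlet form with the quadratic form of $I-P$, and pass to the operator norm using self-adjointness, positivity and density. Finally they transfer the bound from $\ell^2(\pi)$ to $\ell^2(1/\pi)$. The sharper textbook argument \cite[Section~6.2]{LP16} gives the constant $\sqrt{1-\kappa^{-2}}$, so we claim no novelty for that constant. It too passes from sets to functions, then to a quadratic form, then to an operator norm. Lemma~\ref{lem:step} replaces this whole chain.

\paragraph{Set-Based Analyses of Random Walks.} These are the closest precedents for our method. The idea of propagating a square-root bound on the mass of sets is due to Lov\'asz and Simonovits \cite{LS90}, who treat lazy walks. The level sets of our function $g$ are the evolving sets of Morris and Peres \cite{MP05}, whose analysis of lazy walks splits them at height $1/2$. Montenegro \cite{Mon06} and Chan, Kwok and Lau \cite{CKL17} handle finite non-lazy chains by replacing conductance with a parameter that measures flow between two different sets. In particular, \cite[Theorem~3.4.1]{Mon06} obtains a factor $\sqrt{1-\tilde\phi^2}$ in terms of a modified conductance $\tilde\phi$. That proof cuts at a height depending on the set, applies a comparison lemma for integrals of concave functions, and then optimizes over the unknown height.

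What we add is the fixed height $q$, matched to a standard union--intersection inequality so that the volume of the second set cancels. This gives the sharp factor directly from the ordinary isoperimetric constant, with no auxiliary parameter and no optimization.

\section{Preliminaries}

\paragraph{Notation.} For a measure $\mu$ on a countable set $V$, write $\mu(A)=\sum_{x\in A}\mu(x)$ for a set $A$ and $\mu(g)=\sum_x\mu(x)g(x)$ for a finitely supported function $g$. For a transition matrix $P$, let $(\mu P)(y)=\sum_x\mu(x)P[x,y]$. We abbreviate $\sum_x\mu(x)^2/\pi(x)$ by $\|\mu\|^2_{\ell^2(1/\pi)}$.

\paragraph{Reversible Walks and Isoperimetry.} Let $G=(V,E)$ be an undirected graph and $P$ a random walk that moves along its edges. As in \cite[Section~3]{CL26}, the invariant measure $\pi:V\to(0,\infty)$ of a reversible walk is understood to satisfy $\pi(x)P[x,y]=\pi(y)P[y,x]$. The flow
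\[
a(A,B):=\sum_{x\in A,\;y\in B}\pi(x)P[x,y]
\]
is then symmetric in $A$ and $B$, and $a(A,V)=\pi(A)$.

\begin{definition}[Strong Isoperimetric Inequality]\label{defn:IS}
The walk satisfies the strong isoperimetric inequality with constant $\kappa>0$ if $\pi(S)\le\kappa\,a(S,V\setminus S)$ for all finite $S\subset V$. Equivalently,
\begin{equation}\label{eq:IS}
a(S,S)\le(1-1/\kappa)\,\pi(S)\qquad\text{for all finite }S\subset V.
\end{equation}
\end{definition}

Taking $S=\{x,y\}$ with $P[x,y]>0$ shows that necessarily $\kappa>1$.

\section{Framework and Expansion Guarantee}

\subsection{Primitive Assumptions}

We recall the setting of \cite{CL26}. The vertices of $G$ are theorems. A prover $f$ from a fixed class outputs a correct proof of $x$ with probability $\Succ(x,f)$, and $p\in(0,1)$ is a fixed constant. A proof of $x$ is \emph{known} if it is on record, or if it can be sampled from an available prover with constant success rate, such as $p/2$.

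\begin{assumption}[Cold Start]\label{as:start}
We can draw i.i.d.\ samples from a distribution $D_0$ supported on theorems with known proofs.
\end{assumption}

\begin{assumption}[Training]\label{as:train}
Let $D$ be supported on theorems with known proofs, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, training on sufficiently many i.i.d.\ samples from $D$ returns a prover $f$ with $D(\{x:\Succ(x,f)\ge p\})\ge1-\eps$.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
Every prover $f$ in the class satisfies $|\Succ(x,f)-\Succ(y,f)|\le p/2$ on every edge $(x,y)$.
\end{assumption}

\begin{assumption}[Neighbor Access]\label{as:nbr}
An oracle lists the neighbors of any given vertex.
\end{assumption}

The oracle and the sample size matter only for running the algorithm.

\subsection{Random-Walk Conjecturing Algorithm}

The conjecturer is a reversible walk $P$ along the edges of $G$, with invariant measure $\pi$.

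\begin{assumption}[Connectivity]\label{as:graph}
The graph $G$ is countably infinite and connected, with finite degrees. The walk $P$ satisfies Definition~\ref{defn:IS} with constant $\kappa$.
\end{assumption}

\begin{definition}[Prover-Conjecturer System; Algorithms 1 and 2 of \cite{CL26}]\label{defn:system}
In round $t=0,1,2,\ldots$, train a prover $f_t$ on fresh samples from $D_t$ with parameters $\eps,\delta$. Set
\[
K_t:=\{x:\Succ(x,f_t)\ge p\},\qquad F_t:=\{x:\Succ(x,f_t)\ge p/2\}.
\]
To sample from $D_{t+1}$, draw from $D_tP$ until the result lies in $F_t$, and record a proof of it found by $f_t$. Thus $D_{t+1}$ is $D_tP$ conditioned on $F_t$.
\end{definition}

\subsection{Expansion Guarantee}

The outer inequality in \eqref{eq:main} is \cite[Theorem~4.2]{CL26}. It gives exponential growth of the knowledge set $K_t$ whenever $\eps<1/(2\kappa^2)$.

\begin{theorem}[Growth of the Knowledge Set]\label{thm:main}
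Suppose that Assumptions~\ref{as:start}--\ref{as:graph} hold, and that $\pi_{\max}:=\sup_z\pi(z)$ and $\|D_0\|^2_{\ell^2(1/\pi)}$ are finite. For all $\eps,\delta\in(0,1)$ and every integer $t\ge0$, with probability at least $1-(t+1)\delta$, the system of Definition~\ref{defn:system} satisfies
\begin{equation}\label{eq:main}
|K_t|\ \ge\ \frac{(1-\eps)^2}{\pi_{\max}\|D_0\|^2_{\ell^2(1/\pi)}}
\left(\frac{1-\eps}{\sqrt{1-\kappa^{-2}}}\right)^{2t}
\ \ge\ \frac{(1-\eps)^2}{\pi_{\max}\|D_0\|^2_{\ell^2(1/\pi)}}
\left(\frac{1-\eps}{1-\frac1{2\kappa^2}}\right)^{2t}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof: first the one-step estimate for the walk (Lemma~\ref{lem:step}), then the induction over rounds.

\section{Conclusion and Limitations}

The growth theorem follows from one inequality between the probability and the volume of a finite set, which each step of the conjecturer improves by the factor $1-\kappa^{-2}$.

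This factor cannot be lowered in general. Iterating Lemma~\ref{lem:step} from a point mass gives $P^t[x,x]\le(1-\kappa^{-2})^{t/2}$. For simple random walk on the $d$-regular tree with $d\ge3$, we may take $\kappa=d/(d-2)$. The bound is then $(2\sqrt{d-1}/d)^t$, which is the true exponential rate along even $t$ \cite{Kes59,Woe00}.

Our argument sees the walk only through $\kappa$. If the operator norm of a particular walk is known, the bound in terms of that norm \cite[Theorem~0]{Jia26} can be better. We do not address the separate results of \cite{CL26} on diversity and contrastive learning.

\begin{thebibliography}{PBHG24}

\bibitem[CKL17]{CKL17} S.~O. Chan, T.~C. Kwok and L.~C. Lau. Random walks and evolving sets: faster convergences and limitations. In \emph{SODA}, 2017. arXiv:1507.02069.

\bibitem[CL26]{CL26} T.~Chen and Z.~Li. A theoretical framework for self-play theorem proving algorithms. arXiv:2606.01861, 2026.

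\bibitem[DM25]{DM25} K.~Dong and T.~Ma. STP: Self-play LLM theorem provers with iterative conjecturing and proving. arXiv:2502.00212, 2025.

\bibitem[Dod84]{Dod84} J.~Dodziuk. Difference equations, isoperimetric inequality and transience of certain random walks. \emph{Trans. Amer. Math. Soc.}, 284:787--794, 1984.

\bibitem[Jia26]{Jia26} Y.~Jiang. Can self-play keep improving itself? One step of memory raises its error tolerance. arXiv:2611.40652, 2026.

\bibitem[Kes59]{Kes59} H.~Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.}, 92:336--354, 1959.

\bibitem[LP16]{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[LS90]{LS90} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{FOCS}, 1990.

\bibitem[Moh88]{Moh88} B.~Mohar. Isoperimetric inequalities, growth, and the spectrum of graphs. \emph{Linear Algebra Appl.}, 103:119--131, 1988.

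\bibitem[Mon06]{Mon06} R.~Montenegro. Duality and evolving set bounds on mixing times. arXiv:math/0607031, 2006.

\bibitem[MP05]{MP05} B.~Morris and Y.~Peres. Evolving sets, mixing and heat kernel bounds. \emph{Probab. Theory Related Fields}, 133:245--266, 2005.

\bibitem[PBHG24]{PBHG24} G.~Poesia, D.~Broman, N.~Haber and N.~D. Goodman. Learning formal mathematics from intrinsic motivation. In \emph{NeurIPS}, 2024.

\bibitem[Woe00]{Woe00} W.~Woess. \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press, 2000.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Key Lemma}

\begin{definition}[Spread]
A distribution $\mu$ on $V$ is \emph{$C$-spread} if $\mu(A)^2\le C\,\pi(A)$ for every finite $A\subset V$.
\end{definition}

If $\mu$ is $C$-spread, then
\begin{equation}\label{eq:cube}
\mu(\varphi)^2\le Cb\,\pi(\varphi)\qquad\text{for every finitely supported }\varphi:V\to[0,b].
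\end{equation}
Indeed, for finite $S$ the function $\varphi\mapsto\mu(\varphi)^2-Cb\,\pi(\varphi)$ is convex on the cube $[0,b]^S$, and it is nonpositive at every corner $b\1_A$.

\begin{lemma}[One Step of the Walk]\label{lem:step}
Under Assumption~\ref{as:graph}, if $\mu$ is $C$-spread, then $\mu P$ is $(1-\kappa^{-2})C$-spread.
\end{lemma}

\begin{proof}
Put $h=1/\kappa$ and $q=(1-h)/2$. Fix a finite set $A$ and let $g(x)=\sum_{y\in A}P[x,y]$. Then $0\le g\le1$, $\mu(g)=(\mu P)(A)$ and $\pi(g)=\pi(A)$. Since degrees are finite, $g$ has finite support. Define
\[
u=\min(g,q),\qquad v=g-u,\qquad B=\{x:g(x)>q\}.
\]
A pair $(x,y)$ counted in $a(A,B)$ or in $a(B,A)$ has both ends in $A\cup B$. A pair counted in both has both ends in $A\cap B$. By symmetry of $a$ and \eqref{eq:IS},
\[
2a(B,A)\le a(A\cup B,A\cup B)+a(A\cap B,A\cap B)\le2q\big(\pi(A)+\pi(B)\big).
\]
Hence
\[
\pi(v)=a(B,A)-q\,\pi(B)\le q\,\pi(A).
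\]
Now apply \eqref{eq:cube} to $u$ with $b=(1-h)/2$ and to $v$ with $b=(1+h)/2$:
\begin{align*}
(\mu P)(A)^2\le2\mu(u)^2+2\mu(v)^2
&\le C\big[(1-h)\,\pi(u)+(1+h)\,\pi(v)\big]\\
&=C\big[(1-h)\,\pi(A)+2h\,\pi(v)\big]\\
&\le C(1-h^2)\,\pi(A).\qedhere
\end{align*}
\end{proof}

\subsection{Induction over Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call round $j$ \emph{good} if $D_j(K_j)\ge1-\eps$. By Assumption~\ref{as:cont}, every step from $K_j$ lands in $F_j$, so a good round has $(D_jP)(F_j)\ge1-\eps$. In that case $D_{j+1}$ is well defined, is supported on theorems with known proofs, and satisfies
\begin{equation}\label{eq:filter}
D_{j+1}(A)\le\frac{(D_jP)(A)}{1-\eps}\qquad\text{for all }A\subset V.
\end{equation}
By Assumptions~\ref{as:start} and~\ref{as:train}, each round is therefore good with probability at least $1-\delta$, given that all earlier rounds were good. So rounds $0,\ldots,t$ are all good with probability at least $1-(t+1)\delta$. We work on this event.

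By Cauchy--Schwarz, $D_0$ is $C_0$-spread with $C_0=\|D_0\|^2_{\ell^2(1/\pi)}$. By Lemma~\ref{lem:step}, \eqref{eq:filter} and induction, $D_t$ is $C_t$-spread with
\[
C_t=C_0\left(\frac{1-\kappa^{-2}}{(1-\eps)^2}\right)^{t}.
\]
If $K_t$ is infinite, the first inequality in \eqref{eq:main} is trivial. Otherwise it follows from
\[
(1-\eps)^2\le D_t(K_t)^2\le C_t\,\pi(K_t)\le C_t\,\pi_{\max}\,|K_t|.
\]
The second inequality holds because $\sqrt{1-\kappa^{-2}}\le1-\frac1{2\kappa^2}$.
\end{proof}

\end{document}
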